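\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\val}{\mathrm{val}}
\newcommand{\pa}{\mathrm{Pa}}
\newcommand{\an}{\mathrm{An}}
\newcommand{\Do}{\mathrm{do}}
\newcommand{\hP}{\hat{\Pr}}
\newcommand{\ind}[1]{[\![#1]\!]}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bN}{\mathbf{N}}
\newcommand{\bO}{\mathbf{O}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bV}{\mathbf{V}}

\begin{document}
\title{Optimal Reductions for Probabilities of Causation in Quasi-Markovian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Reductions for Probabilities of Causation}
\institute{}
\maketitle

\begin{abstract}
Tight bounds on probabilities of causation in quasi-Markovian models come from multilinear programs, which can be simplified by removing variables. We give a reduction, found in time linear in the size of the graph, that attains the smallest possible degree in every graph. It also retains the unique smallest set of observed variables whenever the causal effect is identifiable, and a variant does so in every graph when experimental data are available. Without either assumption, deciding whether a set of variables suffices is NP-hard.
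\end{abstract}

\section{Introduction}

Attributing an outcome to a cause is a basic task in medicine, law and engineering. Structural causal models make the task precise through the Probability of Necessity (PN), the Probability of Sufficiency (PS) and the Probability of Necessity and Sufficiency (PNS) \cite{pearl,tianpearl}. Data seldom determine these quantities, so one looks for tight bounds. In quasi-Markovian models the bounds are the optima of a multilinear program with one block of unknowns per exogenous variable \cite{balke,zaffalon,zhang}.

Such programs are expensive, and several authors have sought to shrink them. Shridharan and Iyengar \cite{shridharan} lowered the degree for interventional queries. Laurentino et al.\ \cite{laurentino} did so for probabilities of causation. Starting from the counterfactual graph \cite{shpitser07}, their Theorems 1 and 2 remove the ancestors of any set of variables that d-separates those ancestors from the counterfactual targets. Bellot \cite{bellot} recently characterized, for a broader class of graphs and queries, when a reduced program built from the full observational table is a single exact linear program. Other work shows that particular covariates and mediators narrow the bounds, and hence cannot be removed \cite{dawid,mueller,xie}.

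These results leave two questions open. What is the smallest degree that can be reached? And which variables must be observed at all? The second question matters in root cause analysis, where each variable is a signal that has to be monitored. Guo et al.\ \cite{guo} answered its analogue for efficient estimation of identified effects without latent confounding.

We answer both questions for a cause $X$ and an effect $Y$. Let $d$ be the number of c-components that contain a variable, other than $X$, on a directed path from $X$ to $Y$. We define a set $\bS$ of endogenous variables and prove the following.
\begin{itemize}
\item In every quasi-Markovian graph, a program of degree $d$ that uses only the marginal distribution of $\bS$ gives tight bounds (Theorem~\ref{th:reduce}). The gain in degree over \cite{laurentino} can be arbitrarily large.
\item In every such graph, the objective has no expression of lower degree (Theorem~\ref{th:degree}).
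\item If the effect of $X$ on $Y$ is identifiable, a set of variables determines the bounds if and only if it contains $\bS$ (Theorem~\ref{th:minimal}). With experimental data on $X$, such a criterion holds in every graph (Corollary~\ref{co:exp}).
\item With observational data and arbitrary graphs, no complete criterion can be checked in polynomial time unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{th:hard}).
\end{itemize}
The set $\bS$ may omit mediators, and it may include descendants of $Y$, which do not appear in the counterfactual graph.

Section~\ref{se:background} fixes notation. Section~\ref{se:reduce} presents the reduction and its degree, and Section~\ref{se:observe} studies the observed variables. Section~\ref{se:conclusion} collects open questions.

\section{Structural Causal Models and Probabilities of Causation}
\label{se:background}

We consider Structural Causal Models (SCMs) with an acyclic graph and independent exogenous variables. The endogenous variables $\bV$ have finite domains with at least two values. The models are \emph{quasi-Markovian}: each endogenous variable has one exogenous parent, and the children of an exogenous variable form a \emph{c-component}. We write $\pa(\cdot)$ for endogenous parents and $\an(\cdot)$ for endogenous ancestors, taking unions over sets. A variable counts as its own ancestor but not as its own descendant. We denote indicators by $\ind{\cdot}$ and addition modulo 2 by $\oplus$.

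Without loss of generality the exogenous variables are canonical \cite{balke,zhang}. That is, a value $r_\bC$ of the exogenous parent of $\bC$ lists one mechanism $\val(\pa(V))\to\val(V)$ for each $V\in\bC$. A model is a choice of one distribution $q_\bC$ over these lists for each c-component.

A \emph{context} of $\bC$ is a configuration $\omega$ of $\pa(\bC)\setminus\bC$. Together with $r_\bC$, it determines a value $V(\omega)$ for each $V\in\bC$. The \emph{kernel} $Q_\bC(\cdot\mid\omega)$ is the joint distribution of these values, and $\Pr(\bV)=\prod_\bC Q_\bC$.

An \emph{input distribution} $\hP$ is a strictly positive distribution over $\bV$ induced by some model with the given graph. Fix a topological order and, for $\bA\subseteq\bE\subseteq\bV$, put
\[
\pi(\bA;\bE)=\prod_{V\in\bA}\hP(V\mid\text{the variables of $\bE$ that precede $V$}).
\]
By Tian's factorization \cite{tian}, a model induces $\hP$ if and only if
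\begin{equation}\label{eq:tian}
Q_\bC=\pi(\bC;\bC\cup\pa(\bC))\quad\text{for every c-component }\bC.
\end{equation}
These constraints are linear in $q_\bC$. We call their solutions \emph{feasible}.

The cause $X$ and the effect $Y$ are binary, and $Y$ is a descendant of $X$ (otherwise all probabilities of causation vanish). Write $Y_x$ for the value of $Y$ under $\Do(X=x)$, and let
\[
J_x=\Pr(Y_0=0,\,Y_1=1,\,X=x).
\]
Then $\mathrm{PN}=\Pr(Y_0=0\mid X=1,Y=1)$, $\mathrm{PS}=\Pr(Y_1=1\mid X=0,Y=0)$ and $\mathrm{PNS}=\Pr(Y_0=0,Y_1=1)$ satisfy
\begin{equation}\label{eq:poc}
\mathrm{PN}=\frac{J_1}{\hP(X=1,Y=1)},\quad
\mathrm{PS}=\frac{J_0}{\hP(X=0,Y=0)},\quad
\mathrm{PNS}=J_0+J_1.
\end{equation}
Their \emph{tight bounds} are their minima and maxima over feasible models.

\section{Reducing the Multilinear Programs}\label{se:reduce}

Let $\bD$ be the set of descendants of $X$ in $\an(Y)$, and let $\bN=\an(Y)\setminus\bD$. Thus $Y\in\bD$, $X\in\bN$ and $\pa(\bN)\subseteq\bN$. A c-component is \emph{active} if it meets $\bD$, so $d$ is the number of active c-components. A c-component is \emph{exceptional} if it contains both $X$ and a child of $X$ that lies in $\bD$.

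It is tempting to begin by deleting everything outside $\an(Y)$. This preserves the objective, but it may discard useful constraints. The following example rephrases a known feature of instrumental variables \cite{pearl95,richardson10}.

\begin{example}\label{ex:descendant}
Take $X\to Y\to W$ with c-components $\{X\}$ and $\{Y,W\}$. Let $X$ and $Y$ be independent fair bits, and let $W$ be a copy of $X$ with an independent error of probability $0.05$. Then $\mathrm{PN}=\Pr(Y_0\neq Y_1)$, and its bounds without $W$ are $[0,1]$. But if $Y_0=Y_1$, then $W$ does not respond to $X$ either, so
\[
\Pr(Y_0=Y_1)\le\textstyle\sum_{y,w}\min_x\hP(y,w\mid x)=0.1 .
\]
Observing $W$ thus gives $\mathrm{PN}\ge0.9$. $\Box$
\end{example}

Here $W$ is informative because it does not have $X$ as a parent. The next definition applies this observation repeatedly. Its rule (ii) resembles the reachability condition that Bellot \cite{bellot} uses to decide whether a c-component can realize every kernel.

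\begin{definition}\label{de:S}
For an active c-component $\bC$, let $\bK_\bC$ be the smallest set $\bK$ with $\bC\cap\an(Y)\subseteq\bK\subseteq\bC$ such that
\begin{itemize}
\item[(i)] $\pa(\bK)\cap\bC\subseteq\bK$, and
\item[(ii)] every $V\in\bC$ with $\pa(\bK)\setminus\bC\not\subseteq\pa(V)$ belongs to $\bK$.
\end{itemize}
The \emph{inputs} of $\bC$ are $\bI_\bC=\pa(\bK_\bC)\setminus\bC$. Let $\bB_\bC=\{V\in\bC:\bI_\bC\not\subseteq\pa(V)\}$, except that $\bB_\bC=\bK_\bC$ if $\bC$ is exceptional. Finally, let
\[
\bS=\{Y\}\cup\bigcup_{\bC\text{ active}}\bigl(\bI_\bC\cup\bB_\bC\cup\pa(\bB_\bC)\bigr),
\qquad \bR_\bC=\bK_\bC\cap\bS .
\]
\end{definition}

Both rules are monotone, so $\bK_\bC$ is obtained by applying them until nothing changes. This takes linear time. Whenever a new input appears, scan the variables of $\bC$ not yet added; each is either added or charged to its edge from that input.

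\begin{lemma}\label{le:structure}
Let $\bC$ be active.
(a) $\bC\cap\an(\bK_\bC)=\bK_\bC$.
(b) If $\bC$ is not exceptional, then $\pa(\bC\cap\bD)\setminus\bC$ meets $\bD\cup\{X\}$.
(c) $\bC\cap\bN\subseteq\bB_\bC$. Moreover, $X\in\bS$.
\end{lemma}

\begin{proof}
(a) By (i), a directed path from $V\in\bC\setminus\bK_\bC$ must enter $\bK_\bC$ from an input. By (ii), that input is a parent of $V$, which gives a cycle.

(b) The earliest variable of $\bC\cap\bD$ has a parent in $\bD\cup\{X\}$. This parent can lie in $\bC$ only if it is $X$, in which case $\bC$ is exceptional.

(c) The exceptional case holds by definition. Otherwise use (b), since no variable of $\bN$ has a parent in $\bD\cup\{X\}$. Finally, the c-component of any child of $X$ in $\bD$ either is exceptional or has $X$ as an input. $\Box$
\end{proof}

We now describe the reduced program. A \emph{reduced list} $s_\bC$ gives each $V\in\bB_\bC$ a function of $\pa(V)$, and each $V\in\bR_\bC\setminus\bB_\bC$ a function of $\bI_\bC$ alone. Since $\pa(\bB_\bC)\subseteq\bR_\bC\cup\bI_\bC$, such a list maps each $i\in\val(\bI_\bC)$ to a configuration $s_\bC(i)$ of $\bR_\bC$. The unknowns are distributions $p_\bC$ over reduced lists, one for each active $\bC$, subject to
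\begin{equation}\label{eq:constraints}
\sum_{s_\bC:\;s_\bC(i)=v}p_\bC(s_\bC)=\pi(\bR_\bC;\bR_\bC\cup\bI_\bC)(v,i)\qquad\text{for all }v,i.
\end{equation}

Given $s=(s_\bC)$ and $n\in\val(\bN\cap\bS)$, overwrite $X$ with $x$ and evaluate the variables of $\bD\cap\bS$ in topological order. All the arguments required lie in $\an(Y)\cap\bS$. Denote the resulting value of $Y$ by $y_x(s,n)$. Write $s_\bC\sim n$ if $n$ satisfies the mechanisms that $s_\bC$ gives to $\bC\cap\bN$, and put $\pi_\bC=\pi(\bC\cap\bN;(\bC\cap\bN)\cup\pa(\bC\cap\bN))$. By Lemma~\ref{le:structure}(c), both involve only variables in $\bN\cap\bS$. The objectives are
\begin{equation}\label{eq:objective}
J_x(p)=\sum_{n:\,X=x}\hP(n)\sum_s\ind{y_0(s,n)=0,\;y_1(s,n)=1}
\prod_{\bC\text{ active}}\frac{p_\bC(s_\bC)\ind{s_\bC\sim n}}{\pi_\bC(n)}.
\end{equation}

\begin{theorem}\label{th:reduce}
For every quasi-Markovian graph and every input distribution, the pairs $(J_0,J_1)$ attained by feasible models are exactly the pairs $(J_0(p),J_1(p))$ with $p$ satisfying (\ref{eq:constraints}). Hence tight bounds on PN, PS and PNS are optima of multilinear programs of degree $d$, with linear constraints, whose coefficients depend only on $\hP(\bS)$.
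\end{theorem}

\begin{proof}
Map each $r_\bC$ to a reduced list $s_\bC$ by keeping the mechanisms of $\bB_\bC$ and giving each $V\in\bR_\bC\setminus\bB_\bC$ the function $\omega\mapsto V(\omega)$. By (i), this function depends only on $\bI_\bC$. Let $p_\bC$ be the image of $q_\bC$ under this map.

\emph{Feasible models satisfy (\ref{eq:constraints}).} By Lemma~\ref{le:structure}(a), $\bK_\bC$ is a c-component of the submodel on $\an(\bK_\bC)$. Applying (\ref{eq:tian}) there shows that its kernel is $\pi(\bK_\bC;\bK_\bC\cup\bI_\bC)$. Each variable of $\bK_\bC\setminus\bR_\bC$ has all inputs as parents, so it comes after the last input. The factors that come after the last input multiply to a single conditional distribution. Summing $\bK_\bC\setminus\bR_\bC$ out of it yields $\pi(\bR_\bC;\bR_\bC\cup\bI_\bC)$.

\emph{Feasible models satisfy $J_x=J_x(p)$.} Let $n$ be the factual value of $\bN\cap\bS$. If $V\in(\bD\cap\bR_\bC)\setminus\bB_\bC$, then $\bC$ is not exceptional, so no directed path inside $\bC$ leads from $X$ to $V$. Thus $V$ obeys its reduced mechanism under $\Do(X=x)$. The same is plainly true of $\bD\cap\bB_\bC$, and so $Y_x=y_x(s,n)$.

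Fixing the values of all of $\bN$ imposes one event on each $r_\bC$. The lists therefore remain independent given $\bN$. For active $\bC$, the event is $s_\bC\sim n$, and its probability is $\pi_\bC(n)$ by (\ref{eq:tian}) applied to the submodel on $\bN$. Averaging over $\bN$ gives (\ref{eq:objective}).

\emph{Every solution of (\ref{eq:constraints}) is the image of a feasible model.} Fix any feasible model $q^*$, and keep it on the inactive c-components. For active $\bC$, draw $s_\bC$ from $p_\bC$. Then, for each $i\in\val(\bI_\bC)$, draw a list $r^i$ from $q^*_\bC$ conditioned on producing $\bR_\bC=s_\bC(i)$ at input $i$. By (\ref{eq:constraints}), each $r^i$ has marginal distribution $q^*_\bC$.

Define $r_\bC$ as follows. The variables in $\bB_\bC$ use their mechanisms from $s_\bC$. Every other variable of $\bC$ has all inputs as parents; it reads $i$ and uses its mechanism from $r^i$. In any context that extends $i$, the lists $r_\bC$ and $r^i$ produce the same values. This follows by induction along the topological order, using $\pa(\bB_\bC)\subseteq\bR_\bC\cup\bI_\bC$. Hence $r_\bC$ has the required kernel, and its reduced list is $s_\bC$. $\Box$
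\end{proof}

The conditioning step is in the spirit of counterfactual factorization \cite{correa} and of \cite{shridharan}. The other two steps are what allow endogenous variables to be removed.

\begin{example}
Take $X\to Y$ and $T\to W_1\to\dots\to W_m\to Y$, where only $T$ and $Y$ share an exogenous parent $U$. Each of $T,W_1,\dots,W_m$ has $U$ as an ancestor, and $U$ is adjacent to $Y_x$. The d-separation condition of \cite{laurentino} thus fails for every set containing one of them, and the degree remains at least $m+1$. Theorem~\ref{th:reduce} gives a linear program on $\bS=\{X,Y,T,W_m\}$.

Now take $X\to M\to Y$ and $X\to Y$, with c-components $\{X\}$ and $\{M,Y\}$. Here $\bS=\{X,Y\}$, so the mediator is removed. In Example~\ref{ex:descendant} we have $W\in\bS$, but $W$ is removed once the edge $X\to W$ is added. $\Box$
\end{example}

Could another reduction lower the degree further? The next result shows that it could not. Its proof uses a higher-order version of the four-term difference that Bellot \cite{bellot} uses to test linearity.

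\begin{theorem}\label{th:degree}
Take any quasi-Markovian graph and any domains. Suppose $\hP$ is induced by a model in which every $q_\bC$ is strictly positive. Then any polynomial in the $q_\bC$ that equals PN on the feasible set has degree at least $d$ and involves every active c-component. The same holds for PS and PNS.
\end{theorem}

\begin{proof}
Label two values of each variable as $0$ and $1$. For $V\in\bD$, call a parent configuration \emph{low} if all parents in $\bD\cup\{X\}$ equal $0$, and \emph{high} if they all equal $1$. Let $f^{ab}$ return $a$ on low configurations, $b$ on high ones, and $0$ elsewhere. Let $\delta_V$ be the signed measure with mass $1$ on each of $f^{01},f^{10}$ and mass $-1$ on each of $f^{00},f^{11}$.

Under $\delta_V$, every output at a single configuration has mass zero. So does every pair of outputs at two configurations, unless one configuration is low and the other high. In that case the pairs $(0,1)$ and $(1,0)$ have mass $1$.

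Fix $x$. For active $\bC$, let $\delta_\bC$ be the product of the $\delta_V$, $V\in\bC\cap\bD$, with the point mass that makes the rest of $\bC$ constantly equal to $x$. Its kernel is zero. Starting from the given model, the distributions $q_\bC+t_\bC\delta_\bC$ are therefore feasible for all small $t_\bC$.

Along this family $J_x$ is multilinear in the $t_\bC$. The coefficient of $\prod_\bC t_\bC$ is
\[
\kappa\sum_{v,v'}\ \prod_{V\in\bD}\delta_V\bigl\{f: f(v_{\pa(V)})=v_V,\ f(v'_{\pa(V)})=v'_V\bigr\}.
\]
Here $v$ and $v'$ are configurations of $\bD\cup\{X\}$, with $X=Y=0$ in $v$ and $X=Y=1$ in $v'$; the other parents are ignored by $f^{ab}$. The constant $\kappa>0$ is the probability of $X=x$ when the variables of $\bN$ in active c-components are set to $x$.

Each $V\in\bD\setminus\{Y\}$ has a child in $\bD$. A nonzero term thus has $v_V\ne v'_V$ for all $V$, and so equals $1$. The term with $v\equiv0$ and $v'\equiv1$ is nonzero, so the coefficient is positive. For $J_0+J_1$ the same formula holds with $\kappa=1$. A polynomial of degree below $d$, or one that omits an active c-component, cannot produce this monomial. $\Box$
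\end{proof}

\section{The Variables That Must Be Observed}\label{se:observe}

Call $\bO\subseteq\bV$ \emph{sufficient} for PN if, for all finite domains with $X$ and $Y$ binary, any two input distributions with the same marginal on $\bO$ give the same tight bounds on PN. Define sufficiency for PS and PNS likewise. Thus no method can always recover the bounds from a set that is not sufficient. By Theorem~\ref{th:reduce}, every superset of $\bS$ is sufficient.

\subsection{Identifiable Effects: A Complete Criterion}

Call the graph \emph{regular} if no c-component is exceptional. These are the quasi-Markovian graphs in which $\Pr(Y\mid\Do(X))$ is identifiable \cite{shpitser06,tian}. They include all Markovian graphs and the front-door graph.

\begin{theorem}\label{th:minimal}
In a regular graph, a set $\bO$ is sufficient for PN if and only if $\bO\supseteq\bS$. The same holds for PS and PNS.
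\end{theorem}

For each $W\in\bS$ we must find two input distributions that agree on $\bV\setminus\{W\}$ but give different bounds. It is easier to work with kernels that contain zeros, and the next lemma allows this. A \emph{model of $Q$} is a model whose kernels are $Q=(Q_\bC)$.

\begin{lemma}\label{le:perturb}
Let $Q$ and $Q'$ be the kernels of two models. For $0<\epsilon<1$ put $P_\epsilon=\prod_\bC\bigl((1-\epsilon)Q_\bC+\epsilon/|\val(\bC)|\bigr)$, and define $P'_\epsilon$ similarly.
\begin{itemize}
\item[(a)] $P_\epsilon$ is an input distribution. As $\epsilon\to0$, its tight bounds on $J_0$, $J_1$ and $J_0+J_1$ converge to the extrema over models of $Q$.
\item[(b)] Let $e$ be a coordinate of the value of $W$. Suppose $Q$ and $Q'$ differ only at $\bC$, the other kernels are constant as functions of $e$, and $\sum_eQ_\bC=\sum_eQ'_\bC$. Then $P_\epsilon$ and $P'_\epsilon$ agree on $\bV\setminus\{W\}$.
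\end{itemize}
\end{lemma}

\begin{proof}
Random constant mechanisms realize the uniform kernel, and mixtures of realizable kernels are realizable. By Hoffman's theorem \cite{hoffman}, for a fixed matrix $A$ the set $\{q\ge0:Aq=b\}$ is Lipschitz in $b$, in Hausdorff distance, over those $b$ for which it is nonempty. This gives (a). For (b), sum the product over $e$. $\Box$
\end{proof}

We also use two properties of models on a regular graph. Let $\omega^x$ be the context that $\bC$ receives under $\Do(X=x)$.
\begin{itemize}
\item[(P1)] Under $\Do(X=x)$, each $V\in(\bC\cap\an(Y))\setminus\{X\}$ equals $V(\omega^x)$.
\item[(P2)] The distribution of $\an(Y)\setminus\{X\}$ under $\Do(X=x)$ is determined by the kernels. Conditionally on one $r_\bC$, it is determined by $r_\bC$ and the other kernels.
\end{itemize}
Indeed, by regularity $(\bC\cap\an(Y))\setminus\{X\}$ contains all its parents in $\bC$. This gives (P1), and shows that the distribution in (P2) is a product of marginals of kernels. Fixing $r_\bC$ just gives another model.

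\begin{proof}[of Theorem~\ref{th:minimal}]
Fix $W\in\bS$. In our constructions every variable has a \emph{main bit}, and a few variables other than $X$ and $Y$ have an extra coordinate. We choose a directed path $\Gamma$ from $X$ to $Y$. Unless stated otherwise, each variable of $\Gamma$ after $X$ copies the main bit of its predecessor, and all other main bits are $0$. The symbols $u,u_0,u_1,\dots$ denote independent fair bits stored in the relevant exogenous variable. In any model we discard lists of probability zero. An identity that has probability one under a kernel then holds in all contexts at once.

Suppose first that $W\in\{X,Y\}$. Let $X$ be a fair bit; this defines $Q$, all of whose models have $Y_x=x$. To get $Q'$, let the second variable of $\Gamma$ (if $W=X$) or $Y$ (if $W=Y$) output $u$, so that $Y_0=Y_1$. Lemma~\ref{le:perturb} applies with $e=W$. The denominators in (\ref{eq:poc}) have positive limits, so all three lower bounds tend to $1$ for $P_\epsilon$ and to $0$ for $P'_\epsilon$.

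From now on $W\notin\{X,Y\}$. It suffices to find $Q$ and $Q'$ as in Lemma~\ref{le:perturb}(b) for which the extrema of $J_0$ differ and the extrema of $J_0+J_1$ differ. The denominators in (\ref{eq:poc}) agree, so this settles PS and PNS. Exchanging the labels of both $X$ and $Y$ then settles PN.

\medskip\noindent\textbf{Step 1: levels.}
For an active $\bC$, put $\bA_0=\bC\cap\bD$ and
\[
\bI_j=\pa(\bA_j)\setminus\bC,\qquad \bB_j=\{V\in\bC:\bI_j\not\subseteq\pa(V)\}.
\]
Let $\bA_{j+1}$ consist of $\bA_j$, $\bB_j$, and all variables with a directed path inside $\bC$ to $\bB_j$. By Lemma~\ref{le:structure}(b), $\bB_0$ contains every variable of $\bC$ that is not a descendant of $X$. Hence, for $j\ge1$, the set $\bA_j$ contains all its parents in $\bC$. The three sequences increase to $\bK_\bC$, $\bI_\bC$ and $\bB_\bC$.

Since $W\in\bS$, there are an active $\bC$ and an index $k$ for which one of the following holds. Fix $\bC$ and take the least such $k$.
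\begin{itemize}
\item[(A)] $W\in\bI_k$. Put $Z_k=W$.
\item[(B)] $W\in\bB_k$. Choose $Z_k\in\bI_k\setminus\pa(W)$.
\item[(C)] $W\in\bC\setminus\bB_k$ has a child $W'\in\bB_k$. Choose $Z_k\in\bI_k\setminus\pa(W')$.
\end{itemize}
If $k\ge1$, minimality gives $Z_k\notin\bI_{k-1}$. In case (C), $W$ is a descendant of $X$, so $W'\ne X$. We postpone to Step 6 case (A) with $k=0$, and case (C) with $W'=Y$.

For $j=k,\dots,1$ in turn, $Z_j\in\bI_j\setminus\bI_{j-1}$ has a child $T_j\in\bA_j\setminus\bA_{j-1}$. Take a directed path $\Gamma_j$ inside $\bC$ from $T_j$ to $\bB_{j-1}$, stopped at its first variable $V_j$ in $\bB_{j-1}$. Possibly $T_j=V_j$. Choose $Z_{j-1}\in\bI_{j-1}\setminus\pa(V_j)$. If $j\ge2$ then $Z_{j-1}\notin\bI_{j-2}$, since otherwise $T_j\in\bA_{j-1}$. Finally, choose a child $T_0\in\bA_0$ of $Z_0$. Let $\Gamma$ pass through $T_0$, and let it begin with $X\to T_0$ if $Z_0=X$.

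Each $\Gamma_j$ lies in $\bA_j\setminus\bA_{j-1}$. For $j\ge2$, this holds because $\bA_{j-1}$ contains its parents in $\bC$. For $j=1$, either $T_1=V_1$, or $T_1\notin\bB_0$ is a descendant of $X$ outside $\bD$, and hence not an ancestor of $Y$. It also follows that a non-descendant of $X$ can lie on some $\Gamma_j$ only as $T_1=V_1$.

\medskip\noindent\textbf{Step 2: the kernels.}
For $j\ge1$, let $z_j$ be the main bit of $Z_j$, except that in case (A) $z_k$ is an extra independent fair bit $e$ of $W$. Put $g_j=z_j$.

If $Z_0=X$, put $z_0=g_0=X$ and $\theta=1/2$. Otherwise, give $Z_0$ an extra independent coordinate $z_0$, uniform on $\{1,2,3,4\}$, and put
\[
g_0=\ind{z_0\le1+a},\qquad\theta=1/8,
\]
where $a$ is the main bit of the predecessor of $T_0$ on $\Gamma$. By regularity, following $\Gamma$ backwards from $T_0$ eventually leaves $\bC$. So $a$ equals the main bit of a member of $\bI_0$, and each $g_j$ is a function of $\bI_j$.

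Let $F_j$ denote the main bit of $T_j$, and define
\[
L_{-1}=1,\qquad L_j=L_{j-1}\,(F_j\oplus g_j).
\]
The \emph{base model} sets $F_j=u_0\cdots u_{j-1}(u_j\oplus g_j)$ for $0\le j\le k$, so that $L_j=u_0\cdots u_j$. If $T_j\ne V_j$, the interior variables of $\Gamma_j$ copy $F_j$, and $V_j$ has main bit $L_{j-1}$. We obtain $Q$ and $Q'$ from the base model as follows.
\begin{itemize}
\item[(A)] For $Q$, replace $u_k$ by $0$. For $Q'$, change nothing.
\item[(B)] Give $W$ an extra bit $e$. For $Q$ set $e=L_k$, and for $Q'$ set $e=0$.
\item[(C)] Give extra bits $e$ to $W$ and $e'$ to $W'$. For $Q$ set $e=g_k\oplus L_k$ and $e'=e\oplus L_k=g_k$. For $Q'$ set $e=g_k$ and $e'=e$. Here $W$ can compute $g_k$, as $\bI_k\subseteq\pa(W)$.
\end{itemize}
In each case the hypotheses of Lemma~\ref{le:perturb}(b) hold.

\medskip\noindent\textbf{Step 3: what $Q$ forces.}
Call two contexts $\omega,\omega'$ of $\bC$ a \emph{$j$-pair} if they differ only in $z_j$ and $g_j(\omega)\ne g_j(\omega')$. We claim that every model of $Q$ satisfies, for $0\le j\le k$,
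\begin{equation}\label{eq:forced}
F_j(\omega)+F_j(\omega')=L_{j-1}(\omega)=L_{j-1}(\omega')\qquad\text{for every $j$-pair}.
\end{equation}

Given $r_\bC$, call a $j$-pair \emph{bad} if $F_0,\dots,F_j$ agree in its two contexts and $L_{j-1}=1$. In a bad pair $L_j$ differs, but all main bits in $\bA_j$ agree. To see the latter, note that each such bit is $0$, some $F_i$ or $L_{i-1}$ with $i\le j$, or a copy of the main bit of a member of $\bI_0$. The coordinate $z_j$ is a main bit in $\bI_0$ only if $j=0$ and $Z_0=X$, and then no variable copies it.

\emph{If there are no bad $j$-pairs, then (\ref{eq:forced}) holds at $j$.} We first check that, in a $j$-pair, agreement of $F_j$ implies agreement of $F_0,\dots,F_{j-1}$. For $j\ge2$, the values of $\bA_{j-1}$ depend on the context only through $\bI_{j-1}$, which excludes $Z_j$. For $j=1$, the parents of $\bA_0$ outside $\bA_0$ lie in $\bI_0$ or in $\bC\cap\bN$. The variables of $\bC\cap\bN$ carry only $0$ or $F_1$, because $k\ge1$ keeps $W$ and $W'$ out of $\bB_0$. So $\bA_0$ agrees.

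It follows that $L_{j-1}(\omega)\le F_j(\omega)+F_j(\omega')$. The expectations of both sides are determined by $Q$, and the two sides are equal in the model that defines $Q$. Hence equality holds. By symmetry it also holds for $\omega'$.

\emph{There are no bad $k$-pairs.} In such a pair all main bits of $\bC$ would agree. In case (A) this contradicts $F_k=L_{k-1}z_k$. In case (B) the parents of $W$ agree, yet $e=L_k$ differs. In case (C) the bit $e=g_k\oplus L_k$ agrees, so the parents of $W'$ agree, yet $e'=g_k$ differs.

\emph{If (\ref{eq:forced}) holds at $j+1$, there are no bad $j$-pairs.} Suppose $\omega,\omega'$ is one, with $L_j(\omega)=1$ and $L_j(\omega')=0$. Flip $z_{j+1}$ in both contexts. By (\ref{eq:forced}), this preserves $L_j$. It also preserves $F_0,\dots,F_j$: for $j\ge1$ because $Z_{j+1}\notin\bI_j$, and for $j=0$ because $F_0=L_0\oplus g_0$. Thus the pair is bad for both values of $z_{j+1}$.

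By (\ref{eq:forced}), $F_{j+1}(\omega')=0$ for both values, whereas $F_{j+1}(\omega)$ is $0$ for one value and $1$ for the other. Choose $z_{j+1}$ so that $F_{j+1}(\omega)=1$ if $T_{j+1}=V_{j+1}$, and $F_{j+1}(\omega)=0$ otherwise. Then the main bit of $V_{j+1}$ differs, while all other main bits in $\bA_{j+1}$ agree.

The parents of $V_{j+1}$ lie in $\bA_{j+1}\cup\bI_{j+1}$ and exclude $Z_j$. In cases (B) and (C) they also exclude $W$, by minimality of $k$, since $V_{j+1}\in\bB_j$ and $j<k$. In case (C) the bit $e'=g_k$ agrees. So all parents of $V_{j+1}$ agree, a contradiction. Downward induction now proves (\ref{eq:forced}).

\medskip\noindent\textbf{Step 4: every model of $Q$ has $J_0\ge\theta$.}
By (P1), $Y_x=F_0(\omega^x)$. This value depends on the context only through ancestors of $T_0$ that lie in $\bI_0\cup\bN$. Under $\Do(X=x)$ their main bits are $x$ on $\Gamma$ and $0$ elsewhere. Their only extra coordinates are $z_0$ and, in case (A) with $W\in\bN$, the bit $e$, which the intervention does not affect. Let $\mathcal F$ be generated by $r_\bC$ and, in that last case, $e$. Put $\ell_x=L_0(\omega^x)$. By (P2), $\Pr(Y_0=1)=1/2$.

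If $Z_0=X$, then (\ref{eq:forced}) at $j=0$ gives $Y_0\ne Y_1$, and $\ell_0=Y_0$. Hence $\Pr(Y_0=0,Y_1=1,\ell_0=0)=1/2$.

If $Z_0\ne X$, then (\ref{eq:forced}) shows that $L_0$ does not vary with $z_0$. Thus $Y_x=\ell_x\oplus g_0(\omega^x)$, where $\ell_x$ is $\mathcal F$-measurable. By (P2), $z_0$ is uniform given $\mathcal F$ under each intervention. Therefore
\[
\Pr(Y_1=1\mid\mathcal F)=\tfrac12,\qquad\Pr(Y_0=1\mid\mathcal F)=\tfrac14+\tfrac12\ell_0 .
\]
It follows that $\Pr(\ell_0=0)=1/2$ and that $\Pr(Y_0=0,Y_1=1,\ell_0=0)\ge\frac12(\frac12-\frac14)=\frac18$.

In both cases the factual value of $X$ is either $0$ or $F_1(\omega^0)\le\ell_0$. So $\ell_0=0$ implies $X=0$, and $J_0\ge\theta$.

\medskip\noindent\textbf{Step 5: some model of $Q'$ has $J_0+J_1<\theta$.}
We construct random mechanisms $\mu_j$ for the main bits of $\bA_j$ that reproduce the base kernel and depend on the context only through $\bI_j$. In $\mu_0$, the variable $T_0$ outputs $u_0$ and the others keep their base mechanisms.

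For $\mu_j$, toss a fresh fair coin inside the exogenous variable. On $\bA_{j-1}$, use $\mu_{j-1}$ after heads and the base mechanisms after tails. After tails, every variable of $\bC$ can compute $L_{j-1}=u_0\cdots u_{j-1}$. On $\Gamma_j$ proceed as follows.
\begin{itemize}
\item If $T_j=V_j$, it outputs $0$ after heads and $L_{j-1}$ after tails.
\item If $T_j\ne V_j$, then $\bI_{j-1}\subseteq\pa(T_j)$. After heads, $T_j$ computes $L_{j-1}$ from these parents and the exogenous variable, and the rest of $\Gamma_j$ copies it. After tails, $V_j$ outputs $L_{j-1}$ and the rest of $\Gamma_j$ outputs $0$.
\end{itemize}
In each context the main bits of $\bA_{j-1}$ have the same distribution after heads and after tails. So $F_j$ is $L_{j-1}$ times an independent fair bit, and $\mu_j$ has the base kernel.

Use $\mu_k$ in $\bC$, add the extra bits prescribed for $Q'$, and keep the base mechanisms elsewhere. With probability $2^{-k}$ all coins show heads, and then $Y_0=Y_1$. Otherwise $Y_x=u_0\oplus g_0$, and the event $\{Y_0=0,Y_1=1\}$ has probability $\theta$. Hence $J_0+J_1=(1-2^{-k})\theta<\theta$. Together with Step 4, this separates the minima of both $J_0$ and $J_0+J_1$.

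\medskip\noindent\textbf{Step 6: the postponed cases.}
In these constructions the factual value of $X$ is $0$, so $J_1=0$.

\emph{Case (A) with $k=0$.} Let $\Gamma$ pass through a child $T_0\in\bA_0$ of $W$, and let $a$ be the main bit of its predecessor. Give $W$ an extra independent fair bit $e$. For $Q$, let $T_0$ output $e$ if $a=0$ and $u$ if $a=1$. For $Q'$, let it always output $u$, which gives $J_0=0$. Lemma~\ref{le:perturb}(b) applies.

In any model of $Q$, the parents of $W$ are deterministic under $\Do(X=0)$. So $Y_0$ is a fair bit determined by the exogenous parent of $W$. Given that parent, $Y_1$ is a fair bit by (P2). Hence $J_0=1/4$.

\emph{Case (C) with $W'=Y$.} Now $W\in\bA_0$ and $Z_k\in\pa(W)$, so $k=0$. We apply Lemma~\ref{le:perturb}(b) with $e=W$.

If $Z_0=X$, take $\Gamma=(X,W,Y)$. For $Q$, set $W=0$ and $Y=u$. In every model of $Q$ the parents of $Y$ are $0$ under both interventions, so $J_0=0$. For $Q'$, set $W=u\oplus X$ and $Y=W$, which gives $J_0=1/2$. The maxima differ.

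If $Z_0\ne X$, let $\Gamma$ end with $W\to Y$, and let $a$ be the main bit of the predecessor of $W$. Define $z_0$ and $g_0$ as in Step 2, but give $z_0$ two further values $5$ and $6$ of probability zero. Define $Q$ and $Q'$ by
\[
\begin{array}{c|c|c|c|c}
 & \ W\text{ if }z_0\le4\ &\ W\text{ if }z_0=5\ &\ W\text{ if }z_0=6\ & Y\\\hline
Q & g_0 & u & u\oplus1 &\ u\oplus W\\
Q' & u & 0 & 1 & W
\end{array}
\]
The model shown for $Q'$ has $J_0=0$. In any model of $Q$, vary $z_0$ alone. The only parent of $Y$ that changes is $W$, so $Y$ is a function of $W$. This function is not constant, since $Y=0$ at $z_0=5$ and $Y=1$ at $z_0=6$. Hence $Y\oplus g_0$ is constant for $z_0\le4$. The calculation in Step 4, with $F_0=Y$, gives $J_0\ge1/8$. $\Box$
\end{proof}

\subsection{Experimental Data: A Criterion for Every Graph}

Probabilities of causation are often bounded using experiments as well as observations \cite{mueller,tianpearl}. Suppose we are given $\hP(x,v)$ and $\hP(v\mid\Do(X=x))$ for $x=0,1$, where $v$ ranges over $\val(\bV\setminus\{X\})$. We assume that they come from one model and that $\hP(v\mid\Do(X=x))>\hP(x,v)>0$. A set $\bO$ is now sufficient if the marginals of these three distributions on $\bO$ determine the tight bounds.

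Split $X$ as in \cite{richardson13}: move its outgoing edges to a new binary variable $X^\circ$, whose only parent is its own exogenous variable. Let $\bS^\circ$ be the set given by Definition~\ref{de:S} in this graph, with cause $X^\circ$.

\begin{corollary}\label{co:exp}
In every quasi-Markovian graph, with observational and experimental data, a set $\bO\supseteq\{X,Y\}$ is sufficient for PN if and only if $\bO\supseteq\bS^\circ\setminus\{X^\circ\}$. The same holds for PS and PNS.
\end{corollary}

\begin{proof}
Models on the original graph correspond to models on the split graph in which $X^\circ$ is a fair bit. Given $X^\circ=x$, the configuration $(X=x,v)$ has probability $\hP(x,v)$, and $(X=1-x,v)$ has probability $\hP(v\mid\Do(X=x))-\hP(x,v)$. So the data amount to an input distribution on the split graph, and their marginals on $\bO$ amount to its marginal on $\bO\cup\{X^\circ\}$. The split graph is regular. The one difference from before is that $J_x$ involves the factual value of $X$, while we intervene on $X^\circ$.

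For sufficiency, add $\an(X)$ to $\bN$ in the proof of Theorem~\ref{th:reduce}. The enlarged set contains its parents and no descendant of $X^\circ$, so Lemma~\ref{le:structure}(c) still holds. Formula (\ref{eq:objective}) follows as before, with $n$ ranging over configurations of $(\bN\cap\bS^\circ)\cup\{X\}$.

For necessity, take $W\in\bS^\circ\setminus\{X,X^\circ,Y\}$ and use Steps 1--6. The variable $X$ stays binary, as it is not $W$, not $Z_0$ (which has a child), and not $W'$ (which descends from $X^\circ$). Since $X$ is not a descendant of $X^\circ$, it carries $0$ or $F_1$ in Steps 2--5, and $0$ in Step 6. This is all that the estimates of $J_0$ require. Finally, making $X^\circ$ a fair bit changes neither $J_x$ nor the agreement of the marginals. $\Box$
\end{proof}

\subsection{Arbitrary Graphs: A Hardness Result}

With observational data alone, a confounded child of $X$ may behave arbitrarily on parent configurations that are never realized. Whether this freedom reaches $Y$ is a hard combinatorial question. Our proof adapts the classical reduction to paths that avoid forbidden pairs \cite{gabow}.

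\begin{theorem}\label{th:hard}
With observational data, it is NP-hard to decide whether $\{X,Y\}$ is sufficient for PN in a given quasi-Markovian graph, even when $d=1$. The same holds for PS and PNS.
\end{theorem}

\begin{proof}
Given a formula in conjunctive normal form, build a sequence of layers. The first is $\{X\}$. Next comes a \emph{variable layer} for each Boolean variable, with one node for each of its two literals. Then comes a \emph{clause layer} for each clause, with one node for each of its literals. The last layer is $\{Y\}$.

Each node $M$ in a variable or clause layer has a private \emph{root} $Z_M$, an endogenous variable whose only parent is its own exogenous variable. In a variable layer, add $Z_M\to M$. In a clause layer, let $\bar M$ be the variable-layer node of the negated literal. Add a node $H_M$ with parents $Z_M$ and $\bar M$, and the edge $H_M\to M$. In addition, each node in a layer has as parents all nodes of the preceding layer and the roots of all earlier layers. All variables other than the roots form one c-component, with list $r$. We show that $\{X,Y\}$ is sufficient exactly when the formula is satisfiable.

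The factual value $X(r)$ of $X$ depends only on $r$. Consider the intervention that sets $X$ to $1-X(r)$. Say that a node \emph{deviates} if its value under this intervention differs from its factual value, and that a layer deviates if one of its nodes does.

\emph{Suppose the formula is satisfiable.} Take any domains and any feasible model. The factual values in a layer are determined by $r$ and the roots up to that layer. So each node of a layer can tell from its parents and $r$ whether the preceding layer differs from its factual values. This never happens without an intervention. We may therefore redefine the mechanisms on those configurations without changing $\hP$.

Fix a satisfying assignment, and select the node of one true literal in each variable and clause layer. When the preceding layer deviates, let the nodes act as follows.
\begin{itemize}
\item A node in a variable layer computes its own factual value from $r$ and the roots among its parents. It outputs that value if it is not selected, and a different value if it is.
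\item A selected node in a clause layer evaluates its old mechanism with the preceding layer reset to its factual values. It outputs a value different from the result.
\end{itemize}
If $M$ is selected in a clause layer, then $\bar M$ is not selected, so neither $\bar M$ nor $H_M$ deviates. By induction along the layers, every selected node deviates. The variable $Y$ has all roots as parents, so it can compute its factual value, and we may make it deviate always or never. The tight bounds are thus $[0,1]$ for PN and PS, and $[0,\hP(X=Y)]$ for PNS. Hence $\{X,Y\}$ is sufficient.

\emph{Suppose the formula is unsatisfiable.} Let each root of a clause layer be a pair of bits $(Z_M[0],Z_M[1])$, and let all other variables be binary. Define $Q$ by taking uniform roots, $X=Y=u$, $M=Z_M$ in variable layers, and $M=H_M=Z_M[\bar M]$ in clause layers. Fix any model of $Q$ and any $r$ of positive probability.

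Every parent configuration of $H_M$ occurs in some context, so $H_M=Z_M[\bar M]$ also holds under the intervention. If a layer does not deviate and the next one is a variable layer or $\{Y\}$, then the next one does not deviate either. If instead the next one is a clause layer, its nodes satisfy $M=H_M$. Indeed, when $H_M=h$, the same parent configuration of $M$ occurs without intervention for $Z_M=(h,h)$.

Fix the roots of the variable layers. We choose the other roots so that $Y$ does not deviate. If some variable layer does not deviate, set them all to $(0,0)$. By the previous paragraph, no later layer deviates.

Otherwise, pick a deviating node in each variable layer and declare its literal true. Some clause is false, so $\bar M$ deviates for every $M$ in the layer of that clause. Set the roots of the other clause layers to $(0,0)$. For each $M$ in the false clause, set to $0$ the entry of $Z_M$ that is read under the intervention. This determines the value of $M$ under the intervention. Set the other entry, which is the factual value of $M$, to that value. Then this layer does not deviate, and neither does any later layer.

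The roots are uniform and independent of $r$. Hence $J_0,J_1\le(1-4^{-c})/2$ in every model of $Q$, where $c$ is the number of nodes in clause layers.

Define $Q'$ with the same roots, $X=u$ and $H_M=0$. The first variable layer outputs $X\oplus u$, and each later variable or clause layer copies a node of the preceding layer. Let $Y=u\oplus M$ for a node $M$ of the last clause layer. In this model $Y_x=x$, so $J_0=J_1=1/2$. Under both $Q$ and $Q'$, $X=Y$ is a fair bit in every context, so $P_\epsilon$ and $P'_\epsilon$ agree on $\{X,Y\}$. By Lemma~\ref{le:perturb}(a), their upper bounds on PN, PS and PNS differ for small $\epsilon$. Hence $\{X,Y\}$ is not sufficient. $\Box$
\end{proof}

\section{Conclusion}\label{se:conclusion}

We have determined how far the programs for PN, PS and PNS in quasi-Markovian models can be reduced. The exogenous variables that must remain are exactly those of the active c-components. The observed variables that must remain are given by a linear-time criterion when the effect is identifiable or experimental data are available. In general, recognizing a sufficient set is NP-hard.

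Some questions remain. Our notion of sufficiency ranges over all finite domains, and smaller sets may suffice when, for instance, every variable is binary. Theorem~\ref{th:degree} concerns the degree of the objective, so it does not rule out fast algorithms for special programs of high degree. Finally, we do not know the exact complexity of the problem in Theorem~\ref{th:hard}, or even whether it is decidable.

\end{document}
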